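# RoPE Attention Can Be Trained in Subpolynomial Time per Step, up to a Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for attention with Rotary Position Embedding (RoPE) compute one gradient on $n$ tokens in $n^{1+o(1)}$ time when the entries are bounded. Full-batch training evaluates many gradients on the same tokens, so we ask whether each step has to pay for the whole sequence again. The answer is governed by an effective dimension $\Delta=d+\min\{r,d^2\}$, where $d$ is the head dimension and $r$ is the number of frequencies in the encoding.

Suppose the entry bound is any fixed power of $\log n$ and the required error is $1/\mathrm{poly}(n)$. If $\Delta\le(\log n)^{1-\delta}$, we compress the sequence in almost linear time to $n^{o(1)}$ bits, from which every later gradient is computed in $n^{o(1)}$ time. If $\Delta\ge(\log n)^{1+\delta}$, no truly sublinear summary exists, and the Strong Exponential Time Hypothesis (SETH) rules out truly sublinear steps after polynomial preprocessing. Thus the critical head dimension is about $\log n$ for ordinary RoPE but only about $\sqrt{\log n}$ for general RoPE.

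## 1 Introduction

RoPE [SAL+24] inserts a matrix $W_{i-j}$ between the query at position $i$ and the key at position $j$. In *ordinary* RoPE, $W_t$ consists of $2\times2$ rotations whose angles are linear in $t$. Alman and Song [AS25] introduced *general* RoPE, in which the $W_t$ are arbitrary bounded matrices with a common sparse support. They gave an almost linear time forward algorithm for head dimension $d=O(\log n)$ and entry bound $B=o(\sqrt{\log n})$. Cao, Huo, Liang, Shi and Song [CHL+24] formulated the corresponding gradient problem and stated the same running time for it. Their lower bound sets $W_t=I$ and needs larger entries. In these results the position encoding has no effect on the complexity.

Almost linear time is optimal for one gradient, because the input must be read. This argument does not apply to the second gradient. Between two steps of full-batch training, only $O(d^2)$ weights change. This leads to our question:

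> *After one almost linear time pass over the data, can each training step of RoPE attention run in time far below the sequence length?*

We locate the threshold, and it depends on the encoding. In the table, "fast" means $n^{1+o(1)}$ preprocessing and $n^{o(1)}$ time per gradient, for every inverse polynomial error. "Hard" means that the bounds of Theorem 5.1 apply. The constant $\delta>0$ is arbitrary, and $C_d$ is a large constant.

| Setting | No encoding, or ordinary RoPE | General RoPE |
|---|---|---|
| $B=1$, fast | $d=o(\log n)$ | $d=o(\sqrt{\log n})$ |
| $B=1$, hard | $d=C_d\log n$ | $d=(\log n)^{1/2+\delta}$ |
| $d=C_d\log n$, fast | $B=o(1)$ | $B=(\log n)^{-\omega(1)}$ |
| $d=C_d\log n$, hard | $B=\Omega(1)$ | $B\ge(\log n)^{-O(1)}$ |

We make three contributions.

- Below the threshold, we compute $T$ adaptively chosen gradients in time $n^{1+o(1)}+Tn^{o(1)}$, improving on $Tn^{1+o(1)}$ (Theorem 4.5).
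- Above it, we show under SETH that preprocessing cannot make steps truly sublinear. We also show, with no hypothesis, that the data have no truly sublinear summary (Theorem 5.1). Both bounds hold inside the bounded entry regime.
- We separate the two forms of RoPE. At $d=(\log n)^{3/4}$ and $B=1$, every ordinary RoPE is fast. Allowing the rotation angles to be nonlinear in $i-j$ makes the problem hard.

**Roadmap.** Section 2 reviews earlier work. Section 3 defines the problem and rewrites the gradient. Section 4 gives the algorithms, Section 5 states the lower bounds, and Section 6 concludes. The appendix proves the lower bounds.

## 2 Related Work

**Rotary Position Embedding.** Ordinary RoPE uses $d/2$ frequencies [SAL+24]. Fourier position embedding gives each coordinate a mixture of frequencies [HJL+24], and the model of [AS25] allows any dependence on the offset. Our parameter $r$ interpolates between these cases. The combination of polynomial expansion with the Fast Fourier Transform (FFT), which we use in Section 4.4, is due to [AS25].

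**Fast Attention and Gradient Computation.** The threshold $B=\Theta(\sqrt{\log n})$ was found in [AS23] for the forward pass and in [AS24] for the gradient. Later work treats large entries in fixed dimension [GHS+25, HC26] and the hardness of coarser approximation [HAP+26]. These papers study a single evaluation. To our knowledge, the cost of many gradients on fixed data has not been studied for RoPE attention.

**Training with Preprocessing.** Replacing data by polynomial moments underlies the fast Gauss transform [GS91] and approximate sufficient statistics for generalized linear models [HAB17]. Our algorithms follow this idea. The additional difficulty is that every term of the attention loss is normalized by a sum over all tokens. Preprocessing has also been used to make training steps sublinear in the width of a network [SYZ21].

**Lower Bound Techniques.** We use split-and-list [Wil05], sparsification [IPZ01] and Sherstov's robust polynomials [She13]. Interpolating a kernel sum at several scales is a known route to hardness [ACSS20, AG24]. The new ingredient is an encoding that gives each position $\Theta(d^2)$ separately addressable features, although its token has only $d$ coordinates.

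## 3 Preliminaries on RoPE Attention

Section 3.1 fixes notation, Section 3.2 defines the problem, and Section 3.3 reduces the gradient to softmax averages.

### 3.1 Notation

Positions are $0,\dots,n-1$. We write $\log$ for the binary logarithm, $\mathrm{polylog}$ for $(\log n)^{O(1)}$, and $\|\cdot\|_\infty$ for the largest absolute entry. For a multi-index $\beta$, let $|\beta|=\sum_\nu\beta_\nu$ and $y^\beta=\prod_\nu y_\nu^{\beta_\nu}$. The coefficient of $y^\beta$ in $P$ is $[y^\beta]P$.

Input entries are fixed-point numbers with $O(\log n)$ bits. The parameters $d,r,B$ are efficiently computable functions of $n$. Throughout, $d$ is even and $d,B\le\mathrm{polylog}$.

### 3.2 Problem Definition

**Definition 3.1 (General RoPE loss, [AS25, CHL+24]).** The *data* consist of:

- matrices $A_1,A_2,A_3,E\in\mathbb R^{n\times d}$, with rows $a_i^\top,b_i^\top,c_i^\top,e_i^\top$;
- matrices $W_t\in\mathbb R^{d\times d}$ for $|t|<n$, with $\|W_t\|_\infty\le1$ and a common support $S$ of size $O(d)$.

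For *weights* $X_1,X_2,Y\in\mathbb R^{d\times d}$, set
$$
\ell_{ij}=\frac1d\,a_i^\top X_1W_{i-j}X_2^\top b_j,\qquad
s_{ij}=\frac{\exp(\ell_{ij})}{\sum_{j'}\exp(\ell_{ij'})},\qquad
\mathsf{Loss}=\frac12\sum_i\Big\|Y^\top\sum_js_{ij}c_j-e_i\Big\|_2^2 .
$$
With $\mathsf X=X_1\otimes X_2$ and $w_t=\mathrm{vec}(W_t)$, we have $\ell_{ij}=\langle\mathrm{vec}(\mathsf X),a_i\otimes b_j\otimes w_{i-j}\rangle/d$. We write $\nabla\mathsf{Loss}\in\mathbb R^{d^4}$ for the gradient in $\mathrm{vec}(\mathsf X)$. The weights are *admissible* if $\|A_1X_1\|_\infty,\|A_2X_2\|_\infty,\|A_3Y\|_\infty\le B$.

**Definition 3.2 (Effective dimension).** The encoding *has $r$ frequencies*, for $r\le\mathrm{polylog}$, if it is given as
$$
W_t=\sum_{\mu=1}^r\big(C_\mu\cos(\omega_\mu t)+C'_\mu\sin(\omega_\mu t)\big),\qquad \|C_\mu\|_\infty,\|C'_\mu\|_\infty\le1,
$$
with the $\omega_\mu$ available to polylogarithmically many bits. If $W$ is given as an arbitrary table, we set $r=\infty$. The *effective dimension* is
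$$
\Delta=d+\min\{r,d^2\}.
$$

In ordinary RoPE, the $\mu$-th diagonal block of $W_t$ is the rotation by $\omega_\mu t$, so $r=d/2$ and $\Delta=\Theta(d)$. Taking every $\omega_\mu=0$ gives attention with no encoding. For an arbitrary table, $\Delta=\Theta(d^2)$.

**Definition 3.3 (Gradients after preprocessing, $\mathsf{PreGrad}(n,d,r,B,\epsilon)$).** The algorithm first preprocesses the data. It then receives *queries*, each an admissible triple $(X_1,X_2,Y)$. For each query it must output $\widetilde g$ with $\|\widetilde g-\nabla\mathsf{Loss}\|_\infty\le\epsilon$. A *summary* is a bit string from which all queries can be answered without access to the data.

### 3.3 Reformulation of the Gradient

For a function $f(i,j)$, write $\langle f\rangle_i=\sum_js_{ij}f(i,j)$.

A *test function* has the form $f(i,j)=f'(j)f''(i-j)$. Here $f'(j)$ is a product of at most one coordinate of $b_j$ and at most one coordinate of $c_j$, and $f''(t)$ is $1$ or a fixed entry of $W_t$. A *basic sum* has the form
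$$
\sum_i\kappa_i\,\langle f_1\rangle_i\langle f_2\rangle_i\langle f_3\rangle_i, \tag{1}
$$
where $f_1,f_2,f_3$ are test functions and $\kappa_i$ is a coordinate of $a_i$, possibly multiplied by a coordinate of $e_i$.

**Lemma 3.4 (Gradient reformulation).** Each coordinate of $\nabla\mathsf{Loss}$ is a linear combination of $\mathrm{poly}(d)$ basic sums. The coefficients are $\pm1/d$ times monomials of degree at most two in $Y$.

*Proof.* Let $\xi(i,j)=b_j\otimes w_{i-j}$. From $\mathrm ds_{ij}=s_{ij}(\mathrm d\ell_{ij}-\langle\mathrm d\ell\rangle_i)$ we obtain
$$
\nabla\mathsf{Loss}=\frac1d\sum_ia_i\otimes\Big[\big(\langle\xi c^\top\rangle_i-\langle\xi\rangle_i\langle c\rangle_i^\top\big)\,Y\,\big(Y^\top\langle c\rangle_i-e_i\big)\Big].
$$
Expand the matrix products, using $\langle1\rangle_i=1$ for missing factors. ∎

All factors here have magnitude $n^{O(1)}$. It therefore suffices to evaluate (1) with each average replaced by a value within $n^{-C}$ of it, for a large constant $C$.

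## 4 Compute Every RoPE Attention Gradient in Subpolynomial Time

Section 4.1 explains the approach. Section 4.2 approximates a softmax average by a polynomial. Sections 4.3 and 4.4 build the two summaries, and Section 4.5 combines them.

### 4.1 Technique Overview

Earlier algorithms approximate the exponential and then divide by the normalizer in each of the $n$ rows. We cannot afford these divisions at query time. We instead approximate the whole ratio $\langle f\rangle_i$ by a polynomial, so that the sum over $i$ can be taken in advance.

With $r$ frequencies, all rows evaluate a single function, at points described by $d+2r$ numbers. With an arbitrary encoding, each row has its own function of $d|S|=O(d^2)$ numbers, and we compute all of these functions together by FFT.

We do not use a low-rank approximation of $(s_{ij})$, as in [CHL+24, Lemma 5.2], because none need exist for general $W$ (compare [AS25]). For example, take $d=1$, all queries and keys equal to $1$, and $W_t=\mathbf 1[t=0]$. The softmax matrix is then $(\mathbf 1\mathbf 1^\top+(e-1)I)/(n+e-1)$, which keeps full rank under entrywise error $n^{-3}$.

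The algorithms have two cases, with a degree parameter $g_*$:

- In the *small-entry case* $B=O(1)$, let $g_*=\lceil\log n/\log(2+1/B)\rceil$.
- In the *large-entry case* $B\le\mathrm{polylog}$, let $g_*$ be a sufficiently large fixed power of $\lceil\log n\rceil$.

We write
$$
\Gamma(m)=\binom{m+g_*}{m}^{O(1)}\cdot\mathrm{polylog}.
$$
For positive integers $m,g$,
$$
\log\binom{m+g}{m}=\Theta\Big(\min\{m,g\}\log\frac{2\max\{m,g\}}{\min\{m,g\}}\Big). \tag{2}
$$
Hence a polynomial of degree $O(g_*)$ in $O(m)$ variables has at most $\Gamma(m)$ coefficients.

We round all sines and cosines to $\log^2n$ bits, which changes the logits and the gradient by $n^{-\omega(1)}$. Let $L$ be the least power of two with $L\ge B^2|S|/d+1/n$. Admissible weights then give $|\ell_{ij}|\le L$.

Admissibility bounds $A_1X_1$ and $A_2X_2$, but not their factors. A barycentric spanner [AK08] bounds the factors as well.

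**Lemma 4.1 (Normalization).** In time $n\cdot\mathrm{polylog}$ we can factor $A_k=\widehat A_kM_k$ for $k=1,2$, with $M_k\in\mathbb R^{d\times d}$ and $\|\widehat A_k\|_\infty\le1$. For all admissible weights, $\widehat X_k=M_kX_k$ satisfies $\|\widehat X_k\|_\infty\le2B$.

*Proof.* Choose rows of $A_k$ that form a basis of its row space. While some row has a coefficient larger than $2$ in absolute value, swap it with the corresponding basis vector. Each swap at least doubles the volume spanned by the basis. Nonzero volumes lie between $2^{-\mathrm{polylog}}$ and $2^{\mathrm{polylog}}$, so there are at most $\mathrm{polylog}$ swaps. Let the rows of $M_k$ be twice the final basis vectors, padded with zero rows. Every row of $M_kX_k$ is then zero or twice a row of $A_kX_k$. ∎

We write $\widehat a_i,\widehat b_j$ for the rows of $\widehat A_1,\widehat A_2$. Their entries have a common denominator with $\mathrm{polylog}$ bits, as do the moments formed below.

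### 4.2 Approximate Softmax Averages Using Polynomials

**Lemma 4.2 (Polynomial approximation).** Let $m\le\mathrm{polylog}$. Let $\ell_0,\dots,\ell_{n-1}$ be real multilinear polynomials of degree at most two, bounded by $\mathrm{polylog}$ on $[-1,1]^m$. Let $|f_j|\le n^{O(1)}$, and put
$$
F(y)=\frac{\sum_jf_j\exp(\ell_j(y))}{\sum_j\exp(\ell_j(y))}.
$$
For every constant $C$ there is $g=O(g_*)$ with the following property. Suppose we are given the *power sums* $\sum_j\ell_j^k$ and $\sum_jf_j\ell_j^k$ for $k\le g$, with $\mathrm{polylog}$-bit coefficients over a common denominator. Then in time $\Gamma(m)$ we can compute a polynomial $P_f$ of degree at most $g$ such that
$$
|P_f(y)-F(y)|\le n^{-C}\qquad\text{whenever } y\in[-1,1]^m \text{ and } \max_j|\ell_j(y)|\le L .
$$

*Proof.* If complex numbers $z_j$ satisfy $|\mathrm{Im}\,z_j|\le\pi/4$, then $\mathrm{Re}\sum_je^{z_j}\ge2^{-1/2}\sum_j|e^{z_j}|$. Therefore
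$$
\Big|\frac{\sum_jf_je^{z_j}}{\sum_je^{z_j}}\Big|\le F_0:=\sqrt2\max_j|f_j|. \tag{3}
$$

*Small-entry case.* We change variables as in Barvinok's interpolation method [Bar16]. Put
$$
\phi(z)=\frac1{2L}\ln\frac1{1-z},\qquad
\frac{\sum_jf_j\exp(\phi(z)\ell_j(y))}{\sum_j\exp(\phi(z)\ell_j(y))}=\sum_{k\ge0}p_k(y)z^k .
$$
Since $\phi(0)=0$, the coefficient of $z^k$ in the numerator or denominator is a linear combination of power sums of order at most $k$. The denominator has constant term $n$. Power series division thus computes $p_k$, a polynomial of degree at most $2k$.

Suppose $\max_j|\ell_j(y)|\le L$. For $|z|<1$ we have $|\mathrm{Im}\,\phi(z)|<\pi/(4L)$. By (3) and Cauchy's estimate, $|p_k(y)|\le F_0$. At $z_*=1-e^{-2L}$ we have $\phi(z_*)=1$, so
$$
\Big|F(y)-\sum_{k\le K}p_k(y)z_*^k\Big|\le F_0\,e^{2L}z_*^{K+1}.
$$
For $L=O(1)$ we have $\log(1/z_*)=\Theta(\log(2+1/L))$. Hence $K=O(g_*)$ suffices.

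*Large-entry case.* Let $L'\ge1$ bound every $|\ell_j|$ on the cube. Fix all variables but one in $[-1,1]$. In the remaining variable, each $\ell_j$ is affine with slope at most $L'$ in absolute value. By (3), $F$ is analytic and bounded by $F_0$ in the Bernstein ellipse with parameter $\rho=1+1/(2L')$.

Let $I_\nu$ denote Chebyshev interpolation of degree $K$ in variable $\nu$. We have
$$
\mathrm{Id}-I_1\cdots I_m=\sum_\nu I_1\cdots I_{\nu-1}(\mathrm{Id}-I_\nu).
$$
By Fact A.3, $I_1\cdots I_mF$ is within $8mL'F_0(K+1)^m\rho^{-K}$ of $F$ on the cube. Thus $K=\mathrm{polylog}$ suffices, and the total degree is at most $mK$. The denominator of $F$ is at least $ne^{-L'}$. We can therefore compute the $(K+1)^m$ node values to $\mathrm{polylog}$ bits from $\mathrm{polylog}$ power sums, using the exponential series.

In both cases we finally round the coefficients to $\mathrm{polylog}$ bits. On the cube this adds negligible error. ∎

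### 4.3 Summarize an Encoding with Few Frequencies Using Moments

**Lemma 4.3.** With $r$ frequencies and $\epsilon=1/\mathrm{poly}(n)$, $\mathsf{PreGrad}$ can be solved with preprocessing time $n\,\Gamma(d+r)$. The summary size and the query time are $\Gamma(d+r)$.

*Proof.* Let $\pi_i=(\cos(\omega_\mu i),\sin(\omega_\mu i))_{\mu\le r}$. By the angle subtraction formulas, $W_{i-j}$ is a bilinear function of $\pi_i$ and $\pi_j$. Put $y_i=(\widehat a_i,\pi_i)$ and $y'_j=(\widehat b_j,\pi_j)$, both in $[-1,1]^{d+2r}$. Then
$$
\ell_{ij}=\frac1d\,\widehat a_i^\top\widehat X_1W_{i-j}\widehat X_2^\top\widehat b_j=\Lambda(y_i,y'_j),
$$
where $\Lambda$ is a multilinear polynomial of degree two in each argument. Its coefficients are computable from $\widehat X_1,\widehat X_2$ and the $C_\mu,C'_\mu$. By Lemma 4.1, it is $O(d^2rB^2)$ on the cube.

Expand each factor $f''(i-j)$ in (1) in the same way, and move the coordinates of $\pi_i$ into $\kappa_i$. This multiplies the number of sums by $\mathrm{poly}(r)$. Every test function now depends only on $j$.

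*Preprocessing.* Store $M_1,M_2$ and the $C_\mu,C'_\mu$. For every $f$ that occurs, including $f=1$, and every $\kappa$ that occurs, also store
$$
\sum_jf(j)\,(y'_j)^\beta\quad(|\beta|\le2g),\qquad\qquad\sum_i\kappa_i\,y_i^\alpha\quad(|\alpha|\le3g).
$$

*Query.* Expand $\Lambda(y,y')^k$ for $k\le g$. The first family of moments gives the power sums of $\ell_j(y)=\Lambda(y,y'_j)$. Lemma 4.2 then gives polynomials $P_f$ with $|P_f(y_i)-\langle f\rangle_i|\le n^{-C}$ for all $i$. Expand $P_{f_1}P_{f_2}P_{f_3}$. The second family of moments gives $\sum_i\kappa_i(P_{f_1}P_{f_2}P_{f_3})(y_i)$, which approximates (1). Lemma 3.4 completes the proof. ∎

### 4.4 Summarize an Arbitrary Encoding Using the FFT

**Lemma 4.4.** For arbitrary $W$ and $\epsilon=1/\mathrm{poly}(n)$, $\mathsf{PreGrad}$ can be solved with preprocessing time $n\,\Gamma(d^2)$. The summary size and the query time are $\Gamma(d^2)$.

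*Proof.* Restrict $w_t$ to $S$. Let $m=d|S|$, $U=\lceil2B^2\rceil$ and $\widehat\xi_{ij}=\widehat b_j\otimes w_{i-j}\in[-1,1]^m$. The weights define a linear map $Z:\mathbb R^d\to\mathbb R^m$ by
$$
(Za)_{k,(u,v)}=\frac{(\widehat X_1^\top a)_u\,(\widehat X_2)_{k,v}}{dU},\qquad 1\le k\le d,\quad(u,v)\in S.
$$
Then $\ell_{ij}=U\langle Z\widehat a_i,\widehat\xi_{ij}\rangle$, and $Z\widehat a_i\in[-1,1]^m$ for admissible weights.

*Preprocessing.* For row $i$, consider the linear forms $y\mapsto U\langle y,\widehat\xi_{ij}\rangle$, indexed by $j$. They do not depend on the weights. The coefficients of their power sums are known multiples of
$$
\sum_jf'(j)\,f''(i-j)\,\widehat\xi_{ij}^{\,\beta},\qquad|\beta|\le g.
$$
The monomial $\widehat\xi_{ij}^{\,\beta}$ is a function of $j$ times a function of $i-j$. For fixed $f$ and $\beta$, one exact integer convolution therefore gives these numbers for all $i$, in time $n\cdot\mathrm{polylog}$.

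Apply Lemma 4.2 in every row. This gives polynomials $P_{i,f}$ with $|P_{i,f}(Z\widehat a_i)-\langle f\rangle_i|\le n^{-C}$ for all admissible weights. Store $M_1,M_2$ and, for each basic sum, the table
$$
\Psi_{\alpha,\beta}=\sum_i\kappa_i\,\widehat a_i^{\,\alpha}\,[y^\beta]\big(P_{i,f_1}P_{i,f_2}P_{i,f_3}\big),\qquad|\alpha|=|\beta|\le3g .
$$

*Query.* Expand $(Za)^\beta=\sum_\alpha z_{\alpha,\beta}\,a^\alpha$ as a polynomial in $a$. Then
$$
\sum_{\alpha,\beta}z_{\alpha,\beta}\Psi_{\alpha,\beta}=\sum_i\kappa_i\big(P_{i,f_1}P_{i,f_2}P_{i,f_3}\big)(Z\widehat a_i),
$$
which approximates (1). Lemma 3.4 completes the proof. ∎

### 4.5 Fast Computation of Every Step

**Theorem 4.5 (Main result, upper bound).** Let $\epsilon=1/\mathrm{poly}(n)$, and suppose one of the following holds:

1. $\Delta=o(\log n/\log\log n)$ and $B\le\mathrm{polylog}$;
2. $\Delta=o(\log n)$ and $B=O(1)$;
3. $\Delta=O(\log n)$ and $B=o(1)$;
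4. $\Delta\le\mathrm{polylog}$ and $B=(\log n)^{-\omega(1)}$.

Then a deterministic algorithm solves $\mathsf{PreGrad}(n,d,r,B,\epsilon)$ with preprocessing time $n^{1+o(1)}$, a summary of $n^{o(1)}$ bits, and query time $n^{o(1)}$.

*Proof.* Use Lemma 4.3 if $r\le d^2$, and Lemma 4.4 otherwise. It remains to check that $\log\binom{\Delta+g_*}{\Delta}=o(\log n)$.

In case 1, this quantity is $O(\Delta\log\log n)$. In cases 2 and 3, one of $\Delta,g_*$ is $o(\log n)$ and the other is $O(\log n)$, so (2) gives the claim. In case 4, we have $g_*=o(\log n/\log\log n)$, and the quantity is $O(g_*\log\log n)$. ∎

## 5 Hardness

We now give the matching lower bounds. They apply in two regimes.

- **(H1)** $\Delta\ge(\log n)^{1+\delta}$ for a constant $\delta>0$, and $B\ge(\log n)^{-O(1)}$.
- **(H2)** $W$ is any prescribed ordinary RoPE, $B>0$ is any constant, and $d$ is $C_d\log n$ rounded up to an even integer.

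**Theorem 5.1 (Main result, lower bound).** Fix $q\in(0,1)$ and $\tau\ge1$. Assume (H1), or assume (H2) with $C_d$ sufficiently large in terms of $q$ and $\tau$. There is a constant $C$ such that the following hold for $\mathsf{PreGrad}(n,d,r,B,n^{-C})$.

1. Under SETH, no algorithm answers $T=\lceil n^\tau\rceil$ queries in total time $O(n^{1-q}T)$, even if it receives them all in advance. In particular, preprocessing time $O(n^\tau)$ and query time $O(n^{1-q})$ cannot both be achieved.
2. Unconditionally, for infinitely many $n$, summaries need at least $n^{1-q}$ bits in the worst case. This holds even if all data other than $E$ are fixed.

If $r=\infty$ in (H1), every $W_t$ can be taken to be a block diagonal matrix of $2\times2$ rotations, rounded to $O(\log n)$ bits.

*Proof overview.* The full proof is in Appendix B. It has three steps.

First, the softmax normalizer lets us multiply features. Call the vector of row averages of the logits a *profile*. We show that $n^{o(1)}$ gradients reveal weighted sums of products of profiles.

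Second, we place $\Theta(d^2)$ frequencies in a square grid. Each coordinate of the encoding carries one row of the grid, and each coordinate of the keys carries one column. Averaging over $j$ isolates the frequency where the row meets the column. Every trigonometric polynomial on the grid is then a profile.

Third, we let positions encode partial assignments of a sparse CNF formula. A block of $\Theta(\log\log n)$ clauses can be tested approximately by a trigonometric polynomial with $O((\log n)^{\delta/2})$ frequencies. A robust product of these tests counts satisfying assignments. Its degree is $O(\log n/\log\log n)$, so a polylogarithmic loss in each factor costs only polynomial precision.

## 6 Conclusion

For entry bounds that are fixed powers of $\log n$, repeated RoPE attention gradients have a threshold at $d+\min\{r,d^2\}=(\log n)^{1\pm o(1)}$. Below it, the sequence can be discarded after preprocessing. Above it, no truly sublinear summary exists, and under SETH no truly sublinear step does either. The number of frequencies, which plays no role in the earlier bounds for one gradient, thus affects the cost of many.

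The results have three limits. The window $\Delta=(\log n)^{1\pm o(1)}$ is not resolved in general. The lower bound concerns high accuracy at worst-case weights, so it does not exclude faster simulation of one particular optimizer. Finally, the algorithms are asymptotic, and we do not claim a speedup at the head dimensions used in practice.

# Appendix

## A Preliminary

Section A.1 states the results we cite. Section A.2 gives a robust polynomial for AND. Section A.3 recovers Taylor coefficients from noisy values.

### A.1 SETH and Basic Facts

**Hypothesis A.1 (SETH, [IP01]).** For every $\eta>0$ there is $k$ such that no algorithm, even a randomized one, decides $k$-SAT on $v$ variables in time $O(2^{(1-\eta)v})$.

**Fact A.2 (Sparsification, [IPZ01]).** For every $k$ and $\eta>0$ there is $c$ with the following property. In time $2^{\eta v}\mathrm{poly}(v)$, a $k$-CNF on $v$ variables can be written as a disjunction of at most $2^{\eta v}$ $k$-CNFs on the same variables, each with at most $cv$ clauses.

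**Fact A.3 ([Tre13, Theorems 8.2 and 15.2]).** The Bernstein ellipse with parameter $\rho>1$ has foci $\pm1$ and semiminor axis $(\rho-\rho^{-1})/2$. If $f$ is analytic and bounded by $F_0$ inside it, then its Chebyshev interpolant of degree $K$ has error at most $4F_0\rho^{-K}/(\rho-1)$ on $[-1,1]$. In the supremum norm, the interpolation operator has norm at most $1+\frac2\pi\ln(K+1)\le K+1$.

### A.2 A Robust Polynomial for AND

The following construction is Sherstov's [She13]. We include the proof because we need its dependence on the noise.

**Lemma A.4.** For integers $1\le p\le K$, there is a polynomial $\mathrm{And}_{p,K}$ in $p$ variables with degree at most $3K$. It is computable in time $2^{O(K)}$, and its absolute coefficients sum to at most $64^K$. If $\chi\in\{0,1\}^p$, $u\in\mathbb R^p$ and $\|u-\chi\|_\infty\le\eta\le1/80$, then
$$
\Big|\mathrm{And}_{p,K}(u)-\prod_\nu\chi_\nu\Big|\le(40\eta)^K .
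$$

*Proof.* Put $g_0(t)=t$ and $g_k(t)=(t-\frac12)\binom{2k}{k}(t(1-t))^k$ for $k\ge1$. If $t$ is within $\eta$ of a bit, then that bit equals
$$
\tfrac12+(t-\tfrac12)\big(1-4t(1-t)\big)^{-1/2}=\sum_{k\ge0}g_k(t),
$$
and $|g_k(t)|\le2(5\eta)^k$. Define
$$
\mathrm{And}_{p,K}(u)=\sum_{k_1+\dots+k_p\le K}\ \prod_\nu g_{k_\nu}(u_\nu).
$$
At most $2^{k+p}$ tuples have sum $k$. The omitted terms therefore total at most
$$
\sum_{k>K}2^{k+2p}(5\eta)^k\le\sum_{k>K}(40\eta)^k\le(40\eta)^K.
$$
The degree is at most $p+2K$. The absolute coefficients of $g_k$ sum to at most $2\cdot8^k$, so those of $\mathrm{And}_{p,K}$ sum to at most $2^{K+p}2^p8^K\le64^K$. ∎

### A.3 Taylor Coefficients from Noisy Values

**Lemma A.5.** Let $f$ be analytic near the closed ball $\{z\in\mathbb C^p:\|z\|_1\le1\}$, and bounded by $F_0$ on it. Let $M\ge p$, $\rho=2^{-7}$ and $h=\rho/M$. Suppose $f(h\alpha)$ is known within $F_0\rho^M$ for every multi-index $\alpha$ with $|\alpha|\le M$. Then each $[z^\beta]f$ with $|\beta|\le M$ can be computed within
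$$
2F_0\,(2^7p)^{|\beta|}\,2^{-M},
$$
in time polynomial in $\binom{M+p}{p}$ and the bit length of the values.

*Proof.* Let $P$ be the Taylor polynomial of $f$ of total degree $M$. Every node $h\alpha$ has $\ell_1$ norm at most $\rho$. Cauchy's estimate on the complex line through the node gives $|f-P|\le F_0\rho^{M+1}/(1-\rho)\le F_0\rho^M$ there. So $P$ is known within $2F_0\rho^M$ at every node.

Newton's formula reads
$$
P(hy)=\sum_{|\alpha|\le M}D_\alpha\prod_\nu\binom{y_\nu}{\alpha_\nu},
$$
where $D_\alpha$ is the forward difference of order $\alpha$ of $y\mapsto P(hy)$ at $0$. Each $D_\alpha$ combines node values with total absolute weight at most $2^M$. There are at most $2^{2M}$ indices $\alpha$.

Let $R=\lceil M/p\rceil$. Replacing the coefficients of the product by their absolute values and evaluating at $y=(R,\dots,R)$ gives
$$
R^{|\beta|}\,\Big|[y^\beta]\prod_\nu\binom{y_\nu}{\alpha_\nu}\Big|\le\prod_\nu\binom{R+\alpha_\nu-1}{\alpha_\nu}\le2^{pR+M}\le2^{3M}.
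$$
The error in $[z^\beta]P$ is thus at most $(hR)^{-|\beta|}\,2^{6M}\cdot2F_0\rho^M$. Since $hR\ge\rho/p$, the claim follows. ∎

## B Hardness

Section B.1 extracts products of profiles from gradients. Section B.2 constructs data with prescribed profiles. Section B.3 uses them to count satisfying assignments, and Section B.4 proves Theorem 5.1.

Decreasing $B$ only removes queries, so we assume that $B\le1$ is a power of two. All instances below have $n=2N$ and $|S|\le2d$, and they share the following form.

- We have $\|A_1\|_\infty\le1$, and every query has $X_1=BI$.
- We have $b_j=0$ for $j\ge N$.
- The first coordinate of $c_j$ is $\mathbf 1[j\ge N]$. The first coordinate of $e_i$ is a bit $E_i$. All their other coordinates vanish.

For a matrix $X$, let $\ell^X_{ij}$ be the logits when $X_2=X$. They are linear in $X$ and vanish for $j\ge N$. The *profile* of $X$ is
$$
u^X(i)=\frac1N\sum_{j<N}\ell^X_{ij}.
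$$
We call $X$ a *unit* if $\ell^X_{ij}=1$ for all $i$ and all $j<N$. For $H\ge1$, we say that $X$ has *cost* at most $H$ if $\|A_2X\|_\infty\le HB$. This implies $|\ell^X_{ij}|\le2H$.

We describe the instances with real entries, all of magnitude at most $n$. On such inputs, the formula in Lemma 3.4 is $n^{O(1)}$-Lipschitz. Rounding toward zero to a sufficiently large multiple of $\log n$ bits therefore changes the gradient by less than any prescribed inverse polynomial. Admissibility is preserved, because the queries below have constant-factor slack in $X_2$.

### B.1 Products of Profiles from Gradients

**Lemma B.1.** Let $X^{(0)}$ be a unit, and let $X^{(1)},\dots,X^{(p)}$ have profiles $u_1,\dots,u_p$. Suppose all these matrices have cost at most $H$, and that
$$
p=o(\log n),\qquad(m+1)\log(2pH)=O(\log n).
$$
For every constant $c$ there is a constant $C$ such that $n^{o(1)}$ nonadaptive queries with error $n^{-C}$ determine, within $n^{-c}$, all the moments
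$$
\sum_iE_i\,u(i)^\beta\quad(|\beta|\le m),\qquad\text{where } u(i)=(u_1(i),\dots,u_p(i)).
$$
Forming the queries and decoding the answers takes $n^{o(1)}$ time and does not use $E$.

*Proof.* Take $X_2=z_0X^{(0)}+\sum_{\nu\ge1}z_\nu X^{(\nu)}$. Let $Y$ have top-left entry $\pm B$ and no other nonzero entry, and call the two losses $\mathsf{Loss}_\pm$. For $z=(z_1,\dots,z_p)$, put
$$
\psi_i(z)=\frac1N\sum_{j<N}\exp\Big(\sum_{\nu\ge1}z_\nu\ell^{X^{(\nu)}}_{ij}\Big)-1 .
$$
This function vanishes at $0$, and its linear part is $\sum_\nu z_\nu u_\nu(i)$.

The first output coordinate in row $i$ is $\pm B/(1+e^{z_0}(1+\psi_i))$. Hence
$$
\mathsf{Loss}_+-\mathsf{Loss}_-=-2B\sum_i\frac{E_i}{1+e^{z_0}(1+\psi_i)} .
$$
The derivative of either loss in $z_0$ is the inner product of its gradient with $\mathrm{vec}(X_1\otimes X^{(0)})$. Differentiate in $z_0$, divide by $2B$, and substitute $e^{z_0}=\sigma/(1-\sigma)$ with $\sigma=(1+\zeta)/2$. We find that two queries evaluate
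$$
\Phi(\zeta,z)=\sum_iE_i\,\frac{\sigma(1-\sigma)(1+\psi_i)}{(1+\sigma\psi_i)^2}
=\sum_iE_i\,\sigma(1-\sigma)(1+\psi_i)\sum_{k\ge0}(k+1)(-\sigma\psi_i)^k .
$$

Fix $\beta$ with $|\beta|=t$. Only terms with $k\le t$ contribute to the coefficient of $z^\beta$. That coefficient is a polynomial in $\sigma$ of degree at most $t+2$, and only $k=t$ contributes to $\sigma^{t+2}$. Moreover, $[z^\beta](1+\psi_i)\psi_i^t=\frac{t!}{\beta!}u(i)^\beta$. Therefore
$$
[\zeta^{t+2}z^\beta]\,\Phi=\frac{(-1)^{t+1}(t+1)!}{2^{t+2}\,\beta!}\sum_iE_i\,u(i)^\beta. \tag{4}
$$

Consider the complex ball $|\zeta|+\|z\|_1\le1/(8H)$. On it, $|\psi_i|\le e^{1/4}-1<0.3$ and $|\sigma|,|1-\sigma|\le9/16$. So $\Phi$ is analytic near the ball and $|\Phi|\le n$ on it. At its real points we have $|z_0|\le3|\zeta|$, so $\|A_2X_2\|_\infty\le3B/8$ and the queries are admissible.

Rescale the ball to radius one and apply Lemma A.5 in $p+1$ variables, with $M\ge\max\{p+1,2m+2\}$. By (4) and $\beta!\le(t+1)!$, every moment is obtained within
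$$
2^{m+2}\cdot2n\,\big(2^{10}(p+1)H\big)^{2m+2}\,2^{-M}=n^{O(1)}2^{-M}.
$$
A suitable $M=O(\log n)$ makes this at most $n^{-c}$. The values of $\Phi$ are needed within $n2^{-7M}$, which a gradient error of $n^{-C}$ provides for large $C$. The number of nodes is $\binom{M+p+1}{p+1}$, which is $n^{o(1)}$ by (2). ∎

### B.2 Constructing Profiles

The first construction stores $\Theta(d)$ features in the tokens.

**Lemma B.2 (Features from tokens).** Let $W$ be any ordinary RoPE. Let $h_1,\dots,h_R$ map positions to $[-1,1]$, where $4R\le d$. There are $A_1,A_2$ with a unit of cost at most $d/(B^2R)$. For these data, every function $\sum_\mu\theta_\mu h_\mu$ is the profile of a matrix of cost at most $\max\{1,d\|\theta\|_\infty/B^2\}$.

*Proof.* Put $h_\mu=1$ for $R<\mu\le2R$, and let $\pi_{i,\mu}=(\cos(\omega_\mu i),\sin(\omega_\mu i))$. For $\mu\le2R$, let the $\mu$-th block of $a_i$ be $h_\mu(i)\pi_{i,\mu}$, and let the $\mu$-th block of $b_j$ be $\mathbf 1[j<N]\,\pi_{j,\mu}$. The other blocks vanish.

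Let $X$ multiply block $\mu$ by $d\theta_\mu/B$. The rotation by $\omega_\mu(i-j)$ sends $\pi_{j,\mu}$ to $\pi_{i,\mu}$. Hence $\ell^X_{ij}=\sum_\mu\theta_\mu h_\mu(i)$ for $j<N$. For the unit, take $\theta_\mu=1/R$ when $R<\mu\le2R$, and $\theta_\mu=0$ otherwise. ∎

The second construction obtains $\Theta(d^2)$ features from the encoding. Let $N$ be even and $\Omega\subseteq\{0,\dots,N/2\}$. An *$\Omega$-polynomial* is a real linear combination of the functions $\cos(2\pi\xi i/N)$ and $\sin(2\pi\xi i/N)$ with $\xi\in\Omega$.

**Lemma B.3 (Features from the encoding).** Let $D=\lceil\sqrt{|\Omega|}\rceil$, and suppose $d\ge2D+2$. There are $A_1,A_2,W$ with a unit of cost $\mathrm{polylog}$. For these data, every $\Omega$-polynomial with coefficients bounded by $\mathrm{polylog}$ is the profile of a matrix of cost $\mathrm{polylog}$.

The encoding can be chosen diagonal with at most $|\Omega|+1$ frequencies. Alternatively, it can be chosen to consist of $2\times2$ rotation blocks.

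*Proof.* Place the elements of $\Omega$ in distinct cells of a $D\times D$ grid. Let $\Omega_\mu$ be the set in row $\mu$, and let $\Omega^\nu$ be the set in column $\nu$. Define
$$
\varpi_0(t)=1,\qquad\varpi_\mu(t)=\frac1D\sum_{\xi\in\Omega_\mu}\cos\frac{2\pi\xi t}N\quad(1\le\mu\le D).
$$
For $0\le\mu\le D$, put $\varpi_\mu(t)$ in diagonal position $2\mu+1$ of $W_t$. Call these coordinates *active*, and let every $a_i$ be their indicator vector. For $j<N$, let the coordinates of $b_j$ be
$$
1,\qquad\sum_{\xi\in\Omega^\nu}\cos\frac{2\pi\xi j}N,\qquad\sum_{\xi\in\Omega^\nu}\sin\frac{2\pi\xi j}N\qquad(1\le\nu\le D),
$$
padded with zeros.

Suppose the only nonzero entry of $X$ is $X_{k,2\mu+1}=d/B$. Then $\ell^X_{ij}=\varpi_\mu(i-j)\,(b_j)_k$. Taking $\mu=0$ and the constant coordinate of $b_j$ gives a unit.

For $\xi,\xi'\in\{0,\dots,N/2\}$, orthogonality gives
$$
\frac1N\sum_{j<N}\cos\frac{2\pi\xi(i-j)}N\,\cos\frac{2\pi\xi'j}N=\gamma_\xi\,\mathbf 1[\xi=\xi']\cos\frac{2\pi\xi i}N,
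$$
where $\gamma_\xi=1$ for $\xi\in\{0,N/2\}$ and $\gamma_\xi=1/2$ otherwise. The same identity holds with the last two cosines replaced by sines.

Let $\xi$ occupy cell $(\mu,\nu)$, so that $\Omega_\mu\cap\Omega^\nu=\{\xi\}$. Pairing $\varpi_\mu$ with the two key coordinates of column $\nu$ gives the profiles
$$
\frac{\gamma_\xi}D\cos\frac{2\pi\xi i}N\qquad\text{and}\qquad\frac{\gamma_\xi}D\sin\frac{2\pi\xi i}N .
$$
Linear combinations give all $\Omega$-polynomials. The cost bounds follow because $d$, $D$ and $1/B$ are at most $\mathrm{polylog}$.

The vectors $X_1^\top a_i$ and $X^\top b_j$ are supported on the active coordinates. We may therefore set the remaining entries of $W_t$ to zero, which gives the diagonal version. We may instead complete each active entry to the rotation by $\arccos\varpi_\mu(t)$ and use identity blocks elsewhere. The logits are the same in both versions. ∎

### B.3 Counting Satisfying Assignments

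**Lemma B.4.** Fix positive integers $k,c,\lambda$. Let $v_1$ be a large multiple of $\lambda$, and put $N=2^{v_1(1+2/\lambda)}$ and $n=2N$. Assume (H1), or assume (H2) with $C_d\ge5c$.

Let $\varphi(x,y)$ be a $k$-CNF with at most $cv_1$ clauses, where $x\in\{0,1\}^{v_1}$, and let $\mathcal X\subseteq\{0,1\}^{v_1}$. In time $n^{1+o(1)}$ we can construct data, in which only $E$ depends on $\mathcal X$, with the following property. For every $y$, the number
$$
\#\{x\in\mathcal X:\varphi(x,y)=1\}
$$
can be computed in $n^{o(1)}$ time from $n^{o(1)}$ nonadaptive queries with error $n^{-C}$, without access to $\mathcal X$. The constant $C$ does not depend on $v_1$, $\varphi$ or $\mathcal X$.

*Proof.* Split $x$ into $\lambda$-bit digits $x_1,\dots,x_{v_1/\lambda}$. With $G=2^{\lambda+2}$, assign to $x$ the position
$$
i(x)=\sum_\mu4x_\mu G^{\mu-1}<N.
$$
Set $E_i=1$ exactly at the positions $i(x)$ with $x\in\mathcal X$. For a clause $\mathcal C$, let $\chi_{\mathcal C}(x)\in\{0,1\}$ indicate that $x$ alone satisfies it.

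**Regime (H2).** Let $R=\lfloor d/4\rfloor$, which is at least $cv_1$. Apply Lemma B.2 with one feature per clause, padded with zero features. The feature of $\mathcal C$ equals $1-\chi_{\mathcal C}(x)$ at $i(x)$, and $0$ at unused positions.

Given $y$, put weight $1/R$ on each clause that $y$ alone does not satisfy. The resulting profile $u$ has cost $O(1)$, as does the unit. The number $Ru(i(x))$ counts the clauses violated by $(x,y)$. The desired count is therefore
$$
\sum_iE_i\prod_{t=1}^R\Big(1-\frac{Ru(i)}t\Big).
$$
The polynomial in this sum has degree $R=O(\log n)$, and its absolute coefficients sum to $\binom{2R}R=n^{O(1)}$. Lemma B.1 with $p=1$ computes the sum within $1/4$, and we round.

**Regime (H1).** We proceed in four steps. All frequencies below are integer multiples of $2\pi/N$.

*Step 1: one clause.* Modulo $1$, the number $i(x)/G^\mu$ lies in $[4x_\mu/G,(4x_\mu+1)/G)$. Partition $\mathbb R/\mathbb Z$ into the arcs
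$$
J_a=[(4a-1)/G,(4a+3)/G),\qquad0\le a<2^\lambda.
$$
Let $\phi_a$ be the convolution of the indicator of $J_a$ with the Fejér kernel
$$
\frac1{K_0}\Big(\frac{\sin\pi K_0\theta}{\sin\pi\theta}\Big)^2,\qquad K_0=40kG.
$$
The $\phi_a$ are nonnegative trigonometric polynomials of degree less than $K_0$, and they sum to $1$. For $|\theta|\le1/2$ the kernel is at most $1/(4K_0\theta^2)$. Its mass outside $[-1/G,1/G]$ is therefore at most $G/(2K_0)=1/(80k)$. Hence
$$
\phi_{x_\mu}\big(i(x)/G^\mu\big)\ge1-\frac1{80k}.
$$

The function $\chi_{\mathcal C}$ depends on a set $I$ of at most $k$ digits. Define
$$
h_{\mathcal C}(i)=\sum_{(a_\mu)_{\mu\in I}}\chi_{\mathcal C}(a)\prod_{\mu\in I}\phi_{a_\mu}(i/G^\mu).
$$
Then $0\le h_{\mathcal C}\le1$, and a union bound gives $|h_{\mathcal C}(i(x))-\chi_{\mathcal C}(x)|\le1/80$. The function $h_{\mathcal C}$ is a combination of at most $(2K_0)^k=O(1)$ complex exponentials.

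*Step 2: one block of clauses.* Let $l=\lceil\gamma\log\log n\rceil$, for a small constant $\gamma>0$ chosen below. Divide the clauses into $p=O(\log n/\log\log n)$ blocks of size $l$, padding with clauses that are always satisfied.

Given $y$, let $u_\nu$ be $\mathrm{And}_{l,l}$ applied to the clauses of block $\nu$. The input for a clause $\mathcal C$ is $1$ if $y$ alone satisfies it, and $h_{\mathcal C}$ otherwise. By Lemma A.4, $u_\nu(i(x))$ is within $2^{-l}$ of the indicator that $(x,y)$ satisfies the block. Also, $|u_\nu|\le64^l\le\mathrm{polylog}$ everywhere, so its Fourier coefficients are bounded by $\mathrm{polylog}$.

Every frequency of $u_\nu$ is a sum of at most $3l$ members of a list of $O(l)$ frequencies, and this list does not depend on $y$. There are at most $\binom{O(l)+3l}{3l}=2^{O(l)}$ such sums, where the constant depends only on $k$ and $\lambda$. Choose $\gamma$ so that this number is $O((\log n)^{\delta/2})$. Then, for every $y$, all the $u_\nu$ are $\Omega$-polynomials for one set $\Omega$ with
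$$
|\Omega|=O\big((\log n)^{1+\delta/2}\big).
$$
Their coefficients can be computed to $O(\log n)$ bits in $\mathrm{polylog}$ time.

*Step 3: the data.* Since $\Delta\ge(\log n)^{1+\delta}$, at least one of the following cases holds.

- If $\min\{r,d^2\}\ge\frac12(\log n)^{1+\delta}$, apply Lemma B.3. This case always holds when $r=\infty$, and then we may use the version with rotations.
- If $d\ge\frac12(\log n)^{1+\delta}$, apply Lemma B.2 with $W_t=I$. The features are the $2|\Omega|$ sines and cosines.

In both cases there is a unit, all the $u_\nu$ are profiles, and all costs are at most some $H=\mathrm{polylog}$.

*Step 4: all blocks.* Let $K=\max\{p,\lceil4\log n/l\rceil\}$, which is $O(\log n/\log\log n)$. For large $n$ we have $(40\cdot2^{-l})^K\le2^{-lK/2}\le n^{-2}$. By Lemma A.4, the sum
$$
\sum_iE_i\,\mathrm{And}_{p,K}\big(u_1(i),\dots,u_p(i)\big)
$$
is within $1/n$ of the desired count.

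This sum is a combination of moments of degree at most $m=3K$, with total absolute weight at most $64^K=n^{o(1)}$. Since $\log(2pH)=O(\log\log n)$, we have $(m+1)\log(2pH)=O(\log n)$. Lemma B.1 gives each moment within $1/n$. The total error is $o(1)$, and rounding gives the count. ∎

### B.4 Proof of Theorem 5.1

Set $\lambda=\lceil4/q\rceil$, so that $n\le2\cdot2^{(1+q/2)v_1}$ in Lemma B.4.

**Part 1.** Let $\eta=q/(8(1+4\tau))$. By SETH, choose $k$ such that $k$-SAT on $v$ variables has no $O(2^{(1-2\eta)v})$ time algorithm. By Fact A.2, an instance reduces to $2^{\eta v}$ formulas with $O(v)$ clauses each.

For each such formula, let $v_1$ be the largest multiple of $\lambda$ not exceeding $v/(1+4\tau)$, and let $v_2=v-v_1$. Write its assignments as $(x,y)\in\{0,1\}^{v_1}\times\{0,1\}^{v_2}$. The formula has at most $cv_1$ clauses, where $c$ depends only on $q$ and $\tau$. Apply Lemma B.4 with $\mathcal X=\{0,1\}^{v_1}$. Running over all $y$, we decide satisfiability with $2^{v_2}n^{o(1)}$ nonadaptive queries on the same data.

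Since $v_2\ge4\tau v_1$, we have $T\le2^{v_2}$. Suppose a batch of $T$ queries can be answered in time $O(n^{1-q}T)$. If the algorithm is randomized, repeat it $O(v)$ times and take coordinatewise medians. Splitting the queries into batches, the time per formula is
$$
n^{1+o(1)}+2^{v_2}n^{1-q+o(1)}\le2^{v_2+(1-q/2)v_1+o(v)}=2^{(1-4\eta)v+o(v)} .
$$
Over all formulas, the time is $2^{(1-3\eta)v+o(v)}$. This contradicts the choice of $k$.

**Part 2.** Let $\varphi(x,y)$ state that $x=y$. This is a $2$-CNF with $2v_1$ clauses. By Lemma B.4, the answers to the queries determine whether $y\in\mathcal X$, for every $y$. Distinct sets $\mathcal X$ therefore have distinct summaries, although they change only $E$. Some summary must have at least
$$
2^{v_1}-1\ge(n/2)^{1/(1+q/2)}-1\ge n^{1-q}
$$
bits, for every sufficiently large multiple $v_1$ of $\lambda$.

We take $C$ and $C_d$ large enough for both parts. The statement about rotations follows from Step 3 of Lemma B.4. ∎
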